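\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\trivlist\item[\hskip\labelsep{\bf #1 :}]}
{\hfill$\Box$\endtrivlist}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\underline{#1} :}\ }

\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\ar}[1]{\xrightarrow{\,#1\,}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\CC}{CC}

\title{A Superlinear Lower Bound for Toeplitz Rank and Polynomial GCD
in Complex Computation Trees}
\author{Claude}
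\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast algorithm for symmetric subresultants, like the fast Euclidean
algorithm, spends $O(d\log d)$ non-scalar operations on two polynomials of
degree $d$. We prove that $O(d)$ operations do not suffice to find, even roughly,
where the sequence stops. A deterministic computation tree over $\C$ which
branches only on tests for zero needs $\Omega(d\log\log^*d)$ multiplications and
divisions to distinguish the \textsc{Toeplitz} matrices of order $d$ and rank at
most $d/3$ from those of rank at least $2d/3$. The same bound holds for the degree
of the gcd of two polynomials given by their coefficients.

In the same model, deciding whether the constant terms of all the symmetric
subresultants are non-zero costs $\Omega(d\log d)$. This matches the known
algorithm.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be two polynomials of degree $d$ and valuation $0$ in $\C[X]$. In
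2006 \textsc{Brunie} and \textsc{Saux Picart} \cite{BSP} attached to them a
sequence $(S_j)$ of symmetric subresultants, which extends the transforms of
\textsc{Schur} and \textsc{Cohn}. Up to non-zero factors, the constant terms
$S_j(0)$ are the leading principal minors of a \textsc{Toeplitz} matrix. Their
algorithm \textbf{FSSR} obtains these terms with $O(\mathcal M(d)\log d)$
operations, where $\mathcal M(d)$ is the cost of a product of polynomials. If only
non-scalar multiplications and divisions are counted, then $\mathcal M(d)=O(d)$
and the cost is $O(d\log d)$. In their discussion of Hermitian matrices, they
single out the rank as a quantity which their method does not deliver quickly.

It is natural to ask whether the logarithm can be removed, at least when one wants
only a small part of the output. The smallest interesting part is the index at
which the sequence stops, which is a rank or, equivalently, $d-\deg\gcd(A,B)$.

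For ordinary Euclidean division, \textsc{Strassen} \cite{St83} proved that the
algorithm of \textsc{Knuth} and \textsc{Sch\"onhage} \cite{Sc} is optimal when
\emph{all} the quotients are required. \textsc{Schuster} \cite{Sr} obtained bounds
of the same kind for the list of their degrees, and \textsc{Lickteig} and
\textsc{Roy} \cite{LR} treated real trees and the signs of the remainders. See
\cite[Ch.~10]{BCS} for the first two results. The $\Omega(d\log d)$ bound of
\textsc{Baur} and \textsc{Strassen} \cite{BaS} for the resultant takes the roots
as inputs. Recent lower bounds concern restricted models: circuits of constant
depth for the complete Euclidean scheme \cite{Fe}, and scanners which read the
roots \cite{BD}. To our knowledge, no superlinear bound was known for the gcd
alone, with the coefficients as inputs, or for the rank of a \textsc{Toeplitz}
matrix.

Two difficulties stand in the way. First, the answer is cheap to verify. The
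identities $A=GA'$, $B=GB'$ and $UA'+VB'=1$ certify a gcd $G$, and they amount to
$O(d)$ quadratic equations. For each value of $\deg G$, the graph of
$(A,B)\mapsto G$ therefore has degree $2^{O(d)}$, and \textsc{Strassen}'s degree
bound, applied to this graph, is only linear. Second, an algorithm need not look
at many minors, since a binary search finds the rank of a matrix which is generic
for its rank. We shall therefore look for hard inputs among the degenerate ones,
and let them depend on the algorithm.

We work with deterministic computation trees over $\C$. They may use arbitrary
constants, and their linear operations and tests for zero are free. They use
neither conjugation nor order comparisons, and they must be correct on complex
inputs. Our main result is that such a tree needs at least
$$
\frac{1}{150}\,d\log_2\log^*d-2d
$$
multiplications and divisions to distinguish \textsc{Toeplitz} matrices of rank
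$\le d/3$ from those of rank $\ge 2d/3$, and likewise for the degree of the gcd
(Theorem~\ref{rank}). Here $\log^*d$ is the number of applications of $\log_2$
needed to bring $d$ down to at most $1$. This bound grows very slowly. It rules
out a linear algorithm, but it leaves a gap with $d\log d$. For the constant terms
of the symmetric subresultants there is no gap: merely deciding whether all of
them are non-zero costs $\Omega(d\log d)$ (Theorem~\ref{minors}). This second
result is closer in nature to those of \textsc{Strassen} and \textsc{Schuster}.

The proof of the main result makes the tree pay for both outcomes of its tests.
The answers ``non-zero'' produce chains of varieties. Such a chain has many
conjugates, and we count them in the cotangent bundle. The answers ``zero'' either
leave a large variety of inputs undecided, or create a point of high multiplicity.
We rely on the degree bound \cite{St73}, the derivative inequality \cite{BaS}, and
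a formula of \textsc{Ginsburg} \cite{Gi} for characteristic cycles. Conjugates
were used for lower bounds by \textsc{Heintz} and \textsc{Sieveking} \cite{HS},
and \textsc{Grigoriev} \cite{Gr} combined the derivative inequality with flags in
an arrangement of hyperplanes.

Section 2 fixes the model and the notation. Section 3 counts chains of varieties.
Section 4 proves the lower bound for an abstract class of trees, and Section 5
applies it to \textsc{Toeplitz} matrices and symmetric subresultants.

\section{Definitions and Notations}

By a \emph{variety} we mean a non-empty irreducible closed subset of $\C^d$. The
coordinates are $w_1,\ldots,w_d$. For $I\subset\{1,\ldots,d\}$, we write $\C^I$
for the subspace on which $w_i=0$ for all $i\notin I$. The \emph{support}
$\supp W$ of a variety is the smallest $I$ such that $W\subset\C^I$, and its
\emph{weight} is $\wt W=|\supp W|$. Thus $\dim W\le\wt W$, and the weight of a
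point is its number of non-zero coordinates.

A variety $Y$ is a \emph{stratum} of $W$ if it is an irreducible component of
$W\cap\C^{\supp Y}$. Every subvariety of $W$ lies in a stratum of $W$ with the
same support. If $Y\subset U\subset W$ and $Y$ is a stratum of $W$, then it is a
stratum of $U$.

\subsection{Computation trees}

A \emph{computation tree} over $\C$ is a finite rooted tree with three kinds of
nodes. An operation node has one child. It computes a constant, or the sum,
difference, product or quotient of two inputs or earlier results. A test node asks
whether an input or an earlier result is zero, and has one child for each answer.
A leaf carries an output. The \emph{cost} is the largest number of products and
quotients along a path, products by constants being excluded. We always place a
test of the divisor before a division. This costs nothing, and the tree can then
be run on every input.

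Suppose that the input is $w\in\C^d$. The set $\cR(v)$ of points which reach a
node $v$ is locally closed. Every result computed before $v$ is a rational
function, regular on $\cR(v)$; we ignore the nodes that no point reaches. We
identify a test with the function it tests. A variety $W$ \emph{reaches} $v$ if
$W\cap\cR(v)$ is dense in $W$. The nodes reached by $W$ form a path from the root
to a leaf, called the \emph{path of} $W$. We shall often use two facts, of which
the second follows from the first.

\begin{itemize}
\item[(P1)] If $Y\subset W$ have different paths, these paths part at a test which
is regular at the general point of $Y$, and which vanishes on $Y$ but not on $W$.
\item[(P2)] If $Y\subset U\subset W$ and both $Y$ and $W$ reach $v$, then so does
$U$.
\end{itemize}

\begin{definition}
A tree with input $w\in\C^d$ is \emph{symmetric} if, for every permutation
$\sigma$ of $\{1,\ldots,d\}$, there is a field automorphism $\tau$ of $\C$ such
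that every test $h$ satisfies $h\circ\hat\sigma=\tau\circ h$ on a dense open
subset of $\C^d$. Here $\hat\sigma$ is the bijection of $\C^d$ given by
$(\hat\sigma w)_{\sigma(i)}=\tau(w_i)$.

The tree \emph{separates the weights} if two varieties through the origin, one of
weight $\le d/3$ and the other of weight $\ge 2d/3$, never reach the same leaf.
\end{definition}

Without symmetry the weights can be separated at no cost, by testing each $w_i$.

\subsection{Conormal varieties}

The \emph{conormal variety} $T^*_W\subset\C^d\times\C^d$ is the closure of the set
of pairs $(w,\eta)$, where $w$ is a smooth point of $W$ and $\eta$ is a linear form
vanishing on the tangent space at $w$. It is irreducible of dimension $d$. Let $h$
be a rational function which is regular and non-zero at the general point of $W$,
and put $\dlog h=dh/h$. We denote by $\Lambda_h(W)$ the closure of
$$
\{(w,\ \eta+\kappa\dlog h(w),\ \kappa)\ :\ (w,\eta)\in T^*_W,\ \ h
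\text{ regular and non-zero at } w,\ \ \kappa\in\C\}.
$$
It is irreducible of dimension $d+1$.

\begin{definition}
For $W$ and $h$ as above, we write $W\ar hY$ if $Y$ is a variety strictly
contained in $W$, the function $h$ is regular at the general point of $Y$, and
$T^*_Y\times\{0\}\subset\Lambda_h(W)$.
\end{definition}

Let $h$ be regular on a Zariski open set $O\subset\C^d$, and work above $O$. Define
$\Phi_h(T^*_W)$ to be the divisor of $\kappa$ on $\Lambda_h(W)$, or $0$ if $h$
vanishes on $W$, and extend $\Phi_h$ linearly. It takes effective cycles to
effective cycles. If $h$ does not vanish on $W$, then $T^*_W$ occurs in
$\Phi_h(T^*_W)$. For $Y\subsetneq W$ meeting $O$, the variety $T^*_Y$ occurs in it
exactly when $W\ar hY$.

Let $\CC$ be the characteristic cycle map. It is the isomorphism from the
integer-valued constructible functions on $O$ onto the integer combinations of
conormal varieties which sends the local \textsc{Euler} obstruction of $W$ to
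$(-1)^{\dim W}T^*_W$. We recall the following result \cite[Th.~3.2]{Gi}; see also
\cite[Lemma 2.8 and Th.~3.1]{MRW}.

\begin{theorem}[\textsc{Ginsburg}]
For every constructible function $\alpha$ on $O$, we have
$\CC(1_{\{h\ne0\}}\,\alpha)=\Phi_h(\CC(\alpha))$.
\end{theorem}

We need only one consequence. Let $f$ and $h$ be regular on $O$, and suppose that
$f$ has no zero on $W\cap O\cap\{h\neq0\}$. The function $\alpha=\CC^{-1}(T^*_W)$
is supported on $W$, so $1_{\{f\ne0\}}1_{\{h\ne0\}}\alpha=1_{\{h\ne0\}}\alpha$.
Hence :
\begin{equation}\label{fixed}
\Phi_f\bigl(\Phi_h(T^*_W)\bigr)=\Phi_h(T^*_W).
\end{equation}

\section{Chains of Varieties}

\subsection{Construction of chains}

\begin{lemma}\label{arrow}
Let $Y\subsetneq W$ be varieties. Let $h$ be regular at the general point of $Y$
and not identically zero on $W$. Then $W\ar hY$ in each of the following cases :
\begin{enumerate}
\item $Y$ is a component of the zero set of $h$ in $W$;
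\item $Y$ is a stratum of $W$ and, for every $i\in\supp W\setminus\supp Y$, the
function $h$ vanishes on all the components of $W\cap\{w_i=0\}$ which contain $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\varphi:\widetilde W\to W$ be the normalisation, and let $\tilde x$ be a
general point of a divisor lying above $Y$. Choose affine functions
$y=(y_1,\ldots,y_r)$ on $\C^d$ which are local coordinates on $Y$ at
$x=\varphi(\tilde x)$. Near $\tilde x$, the variety $\widetilde W$ is smooth and
has analytic coordinates $(t,y)$ in which $h\circ\varphi=t^a$, with $a\ge1$.

Let $\eta$ be conormal to $Y$ at $x$. Take a function $F$ which vanishes on $Y$ and
satisfies $dF(x)=\eta$, and write $F\circ\varphi=tG(t,y)$. At a general nearby
point, the linear form $dF-t\sum_i(\partial G/\partial y_i)\,dy_i$ restricts on $W$
to
$$
(G+t\,\partial G/\partial t)\,dt=\kappa\dlog h,
\qquad\text{where }\kappa=t\,(G+t\,\partial G/\partial t)/a .
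$$
As the point tends to $\tilde x$, the form tends to $\eta$ and $\kappa$ tends to
$0$. Thus $(x,\eta,0)\in\Lambda_h(W)$.

(2) Put $J=\supp W\setminus\supp Y$. Choose an open set $O$ meeting $Y$ on which
$h$ is regular, and which avoids those components of the sets $W\cap\{w_i=0\}$,
$i\in J$, that do not contain $Y$. The cycle $C=\Phi_h(T^*_W)$ is effective, and
$T^*_W$ occurs in it. By (\ref{fixed}), $\Phi_{w_i}(C)=C$ for every $i\in J$.

Suppose that $T^*_U$ occurs in $C$, with $Y\subsetneq U\subset W$. Since $Y$ is a
stratum of $W$, some $w_i$ with $i\in J$ does not vanish on $U$. Let $U'$ be a
component of $U\cap\{w_i=0\}$ containing $Y$. By part (1), $T^*_{U'}$ occurs in
$\Phi_{w_i}(T^*_U)$. All the cycles being effective, it occurs in
$\Phi_{w_i}(C)=C$. Starting from $U=W$, we descend in this way to $Y$.
\end{proof}

\begin{lemma}\label{climb}
Let $Y$ be a stratum of $W$. Let $h$ be regular at the general point of $Y$, and
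suppose that it vanishes on $Y$ but not on $W$. Let $k$ be the least weight of a
variety between $Y$ and $W$ on which $h$ does not vanish. Then there is a stratum
$Y'$ of $W$ such that $Y'\ar hY$ and $\wt Y'=k>\wt Y$.
\end{lemma}

\begin{proof}
Take a variety which achieves $k$, and enlarge it to a stratum $Y'$ of $W$ with the
same support. As $Y$ is a stratum and $Y\subsetneq Y'$, we have $k>\wt Y$. For
$i\in\supp Y'$, a component of $Y'\cap\{w_i=0\}$ containing $Y$ has weight less
than $k$, so $h$ vanishes on it. Lemma \ref{arrow}(2) applies.
\end{proof}

\subsection{The number of chains}

\begin{lemma}\label{count}
Let $h_1,\ldots,h_q$ be non-zero rational functions, computed together with $L$
non-scalar operations.
\begin{enumerate}
\item If $h=h_1^{e_1}\cdots h_q^{e_q}$ with integers $e_j$, then
$\deg\Lambda_h(\C^d)\le16^{L+q}$.
\item There are at most $16^{L+q}$ chains
$\ \C^d=W_0\ar{h_1}W_1\ar{h_2}\cdots\ar{h_q}W_q$.
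\end{enumerate}
\end{lemma}

\begin{proof}
Consider the map $(w,\kappa_1,\ldots,\kappa_q)\mapsto\sum_j\kappa_j\dlog h_j(w)$.
The quantities $y_j=\kappa_j/h_j$ cost $L+q$ operations. By \cite{BaS}, the
gradient of a function costs at most three times as much as the function. We apply
this to $\sum_jy_jh_j(w)$, with the $y_j$ as independent variables, and find that
the map costs at most $4(L+q)$. By \cite{St73}, the closure of the graph of a map
of cost $c$ has degree at most $2^c$. The closure $\Lambda_0$ of our graph thus has
degree at most $16^{L+q}$. The same argument with $\kappa_j=e_j\kappa$ proves (1).

Given a chain, let $\Lambda_j$ be the closure of the set of points
$$
\Bigl(w,\ \eta+\sum_{i>j}\kappa_i\dlog h_i(w),\ \kappa\Bigr),\qquad
(w,\eta)\in T^*_{W_j},\quad\kappa_1=\cdots=\kappa_j=0 .
$$
This makes sense because the open set on which $h_{j+1},\ldots,h_q$ are regular and
non-zero meets $W_j$. The set $\Lambda_j$ is irreducible of dimension $d+q-j$, and
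it determines $W_j$.

Above that open set, the translation by $\sum_{i>j}\kappa_i\dlog h_i$ is an
automorphism. It carries $\Lambda_{h_j}(W_{j-1})\times\C^{q-j}$ to $\Lambda_{j-1}$,
and $T^*_{W_j}\times\{0\}\times\C^{q-j}$ to $\Lambda_j$. Hence
$\Lambda_j\subset\Lambda_{j-1}$. By dimension, $\Lambda_j$ is a component of the
hyperplane section $\Lambda_{j-1}\cap\{\kappa_j=0\}$. The degrees of the components
of this section add up to at most $\deg\Lambda_{j-1}$. By induction, the sum of
$\deg\Lambda_q$ over all chains is at most $\deg\Lambda_0$, and (2) follows.
\end{proof}

We now consider chains made of the tests of a tree.

\begin{definition}
A variety $V$ is \emph{attached} to a node $v$ if it reaches $v$ and there is a
chain $\C^d\to\cdots\to V$, possibly empty, whose functions are tests on the way
from the root to $v$.

A \emph{ladder} in $V$ is a chain $Z_r\to Z_{r-1}\to\cdots\to Z_0$ whose functions
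are tests of the tree and in which $Z_r$ is a stratum of $V$. Its \emph{steps} are
the numbers $\wt Z_j-\wt Z_{j-1}$, and its \emph{height} is their sum.
\end{definition}

The next proposition is the only place where symmetry is used.

\begin{proposition}\label{ladder}
In a symmetric tree of cost $L$, let $V$ be attached to $v$. Consider a ladder in
$V$ of height $a\ge1$, with steps at most $b$. Suppose that its tests and the node
$v$ all lie on one path. Then :
$$\Bigl(\frac a{eb}\Bigr)^a\le16^{L+2d}.$$
\end{proposition}

\begin{proof}
Let $h_0=\prod_{i\in\supp V}w_i$. If $Z_r\neq V$, Lemma \ref{arrow}(2) gives
$V\ar{h_0}Z_r$. We thus obtain a single chain from $\C^d$ to $Z_0$, passing through
$V$ and $Z_r$. It has at most $d$ arrows, since the dimension drops at each of
them. Its functions cost at most $L+d$ operations in all. By Lemma \ref{count},
there are at most $16^{L+2d}$ chains with this list of functions.

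Let $\sigma$ be a permutation which moves only elements of
$\supp Z_r\setminus\supp Z_0$. It preserves $\supp V$, so every function $h$ of the
list, including $h_0$, satisfies $h\circ\hat\sigma=\tau\circ h$. The map
$\hat\sigma$ comes from a ring automorphism of $\C[w]$ which fixes these functions
and commutes with the partial derivatives, up to the permutation of their indices.
It therefore preserves each relation $\ar h$, and turns our chain into another
chain with the same functions. The supports in the new chain are the images of the
old ones under $\sigma$. If $a_1,\ldots,a_r$ are the steps, the number of distinct
chains obtained is at least
$$\frac{a!}{a_1!\cdots a_r!}\ \ge\ \frac{(a/e)^a}{b^a}.$$
\end{proof}

\section{Lower Bound for Symmetric Trees}

This section is devoted to the following result.

\begin{theorem}\label{main}
Let $d\ge2$. A symmetric tree on $\C^d$ which separates the weights has cost at
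least
$$\frac1{150}\,d\log_2\log^*d-2d .$$
\end{theorem}

\subsection{The effect of the answers ``zero''}

Tests answered ``zero'' cut down the set of possible inputs. We show that they
cannot cut it down much, as long as they also vanish on the nearby inputs of
somewhat larger weight.

\begin{proposition}\label{large}
In a tree of cost $L$, let $V$ be attached to $v_0$, with $\codim V\le m$. Let
$Q\ge1$ and $p\ge2$ be integers with $2Qp\le d$. Let $W\subset V$ be a variety, and
let $v$ be $v_0$ or a descendant of $v_0$. Suppose that every variety $U$ with
$$W\subset U\subset V\quad\text{and}\quad\wt U\le\wt W+d/Q$$
reaches $v$. Then there is a variety $V'$ attached to $v$ such that
$W\subset V'\subset V$ and :
$$\codim V'\le m\,(2Qp)^p+\frac L{\log_2p}.$$
\end{proposition}

\begin{proof}
Put $I=\supp W$. Consider the irreducible components of the closure of
$V\cap\cR(v)$ and of all the sets $V\cap\C^J$. Choose a point $x_0\in W\cap\cR(v)$
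which lies only on those components that contain $W$. Near $x_0$, the set $\cR(v)$
is the common zero set of the tests answered ``zero'' on the way to $v$. We call
them the \emph{zero tests}.

\step{Approximate solutions}
Split the complement of $I$ into $\beta=2Qp$ blocks, possibly empty, of size at
most $\lceil d/\beta\rceil\le d/(Qp)$. For a set $P$ of blocks, let $I_P$ be the
union of $I$ and of the blocks in $P$, and let $\pi_P$ be the coordinate projection
onto $\C^{I_P}$. Each $\pi_P$ fixes $x_0$. Define :
$$\Gamma=\bigcap_{|P|<p}\pi_P^{-1}(V).$$
The components of $V\cap\C^{I_P}$ have codimension at most $m$ in $\C^{I_P}$, and
there are at most $\beta^p-1$ sets $P$ with $|P|<p$. So $\Gamma$ contains $x_0$, and
its components have codimension at most $M=m(\beta^p-1)$.

Let $g$ be a zero test and let $|P|<p$. A component of $V\cap\C^{I_P}$ through
$x_0$ contains $W$ and has weight at most $\wt W+d/Q$. It reaches $v$, so $g$
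vanishes on it. Hence $g\circ\pi_P$ vanishes on $\Gamma$ near $x_0$.

In the \textsc{Taylor} series of $g$ at $x_0$, let $g_P$ be the sum of the terms
which involve exactly the blocks in $P$, the variables in $I$ being unrestricted.
By inclusion and exclusion,
$$g_P=\sum_{P'\subset P}(-1)^{|P\setminus P'|}\,g\circ\pi_{P'} .$$
Put $g'=\sum_{|P|<p}g_P$. Near $x_0$ we then have :
\begin{equation}\label{split}
g=g'+g'',\qquad g'|_\Gamma=0,\qquad g''\text{ has order at least }p\text{ at }x_0 .
\end{equation}
Linear combinations of zero tests also have such a decomposition.

\step{Two bounds on a multiplicity}
Let $c=d-\dim_{x_0}\cR(v)$. We claim that
\begin{equation}\label{codim}
c\le M+L/\log_2p .
\end{equation}
We may suppose $c>M$. Take a general affine subspace $E$ of dimension $c$ through
$x_0$, and $c$ general linear combinations $f_1,\ldots,f_c$ of the zero tests. Then
$x_0$ is an isolated zero of $(f_1,\ldots,f_c)$ on $E$. Let $\mu$ be its
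multiplicity.

Introduce a variable $y_j$ for each non-scalar operation before $v$. The operation
gives an equation $y_j=\ell_j\ell_j'$ or $y_j\ell_j'=\ell_j$, where $\ell_j$ and
$\ell'_j$ are affine in $w,y_1,\ldots,y_{j-1}$. No divisor vanishes at $x_0$, so
above a neighbourhood of $x_0$ these equations define a smooth graph. On this
graph, $E$ and the $f_i$ are given by $d$ affine equations. \textsc{B\'ezout}'s
inequality for isolated solutions \cite[\S12.3]{Fu} yields $\mu\le2^L$.

Next, let $\Gamma'$ be a component of $\Gamma\cap E$ through $x_0$. Its dimension
$r$ is at least $c-M$. Write $f_i=f_i'+f_i''$ as in (\ref{split}). For a smooth
point $x$ of $\Gamma'$ close to $x_0$, consider on $E$ the functions
$$f_i^x(w)=f_i'(w)+f_i''(w-x+x_0).$$
They tend uniformly to the $f_i$ on a small ball around $x_0$ as $x\to x_0$. For
$x$ close enough, their common zeros in the ball are therefore isolated, with total
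multiplicity $\mu$. Choose local coordinates $(u,s_1,\ldots,s_r)$ on $E$, centred
at $x$, in which $\Gamma'=\{u=0\}$. All the $f_i^x$ lie in the ideal
$(u)+(s_1,\ldots,s_r)^p$, whose \textsc{Hilbert-Samuel} multiplicity is $p^r$. So
$x$ is a zero of multiplicity at least $p^r$. We get $p^{c-M}\le\mu\le2^L$, which is
(\ref{codim}).

\step{Construction of $V'$}
The set $V\cap\cR(v)$ has dimension at least $d-m-c$ at $x_0$. Let $V'$ be a
component of its closure which passes through $x_0$ and has at least this
dimension. It contains $W$ and reaches $v$, and its codimension is at most
$m+c\le m\beta^p+L/\log_2p$.

It remains to find a chain from $V$ to $V'$. Let $U$ be a variety with
$V'\subsetneq U\subset V$. Since $x_0\in U$ and $V'$ is a component, some zero test
$g$ does not vanish on $U$. A component $U'$ of the zero set of $g$ in $U$ contains
$V'$, and $U\ar gU'$ by Lemma \ref{arrow}(1). Starting from $U=V$, we arrive at
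$V'$.
\end{proof}

\subsection{Construction of a long ladder}

\begin{proof}[Proof of Theorem \ref{main}]
Let $L$ be the cost of the tree.

\step{Choice of the constants}
Put :
$$
\lambda=\lfloor L/d\rfloor+1,\qquad K=2^{150\lambda},\qquad Q=2^{K^2},\qquad
D=\Bigl\lfloor\frac d{6K}\Bigr\rfloor ,
$$
and define $n_0>n_1>\cdots>n_K$ by $n_K=Q$ and $n_t=2^{2^{2^{n_{t+1}}}}$. It is
enough to prove that $d<n_0$. Indeed, we then have
$\log^*d\le3K+\log^*Q\le4K$, so that
$$\log_2\log^*d\le2+150\lambda\le152+150L/d,$$
which implies the theorem.

Suppose therefore that $d\ge n_0$. Then $d/(12K)\le D\le d/(6K)$. Since
$16^{L+2d}\le2^{12\lambda d}$, two kinds of ladders cannot satisfy the hypotheses
of Proposition \ref{ladder} :
\begin{itemize}
\item[(L1)] those of height at least $KD$ with steps at most $2D$, because
$$\bigl(K/(2e)\bigr)^{KD}\ge2^{147\lambda d/12}>2^{12\lambda d};$$
\item[(L2)] those of height at least $D$ with steps at most $d/Q$, because
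$$\bigl(Q/(12eK)\bigr)^D\ge2^{K^2D/2}\ge2^{Kd/24}>2^{12\lambda d}.$$
\end{itemize}

We shall reach a contradiction by building a ladder of kind (L1). For
$t=0,\ldots,K$ we construct :
\begin{itemize}
\item a node $v_t$ and a variety $V_t$ attached to $v_t$, with
$\codim V_t\le d/n_t$;
\item a stratum $Z_t$ of $V_t$ which reaches $v_t$, with $tD\le\wt Z_t\le2tD$;
\item a ladder $Z_t\to\cdots\to\{0\}$ with steps at most $2D$, whose tests lie on
the way to $v_t$.
\end{itemize}
For $t=0$ we take the root, $V_0=\C^d$ and $Z_0=\{0\}$.

Suppose that these objects are known for some $t<K$, and put $s=\wt Z_t$. By (P2),
every variety between $Z_t$ and $V_t$ reaches $v_t$. Let $\cW$ be the set of
varieties $W$ with
$$Z_t\subset W\subset V_t\quad\text{and}\quad\wt W\le s+2D .$$
They all contain the origin and have weight at most $2KD\le d/3$. For $W\in\cW$,
let $v(W)$ be the last node common to the paths of all the varieties $U$ with
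\begin{equation}\label{near}
W\subset U\subset V_t\quad\text{and}\quad\wt U\le\wt W+d/Q .
\end{equation}
This node lies on the path of $W$, and it is $v_t$ or a descendant of $v_t$.

\step{A large variety reaches $v(W)$}
Write $n=n_{t+1}$ and $p=2^{n^2}$. As $n\ge Q$, we have
$L/\log_2p\le\lambda d/n^2\le d/(2n)$. We also have
$$\log_2\bigl(2n(2Qp)^p\bigr)\le3n^2\,2^{n^2}\le2^{2^n},$$
so that $2n(2Qp)^p\le n_t\le d$. Proposition \ref{large}, with $m=d/n_t$, gives a
variety $V(W)$ attached to $v(W)$ such that :
$$W\subset V(W)\subset V_t,\qquad\codim V(W)\le d/n_{t+1}.$$
In particular $\wt V(W)\ge2d/3$. Since the tree separates the weights, $v(W)$ is not
a leaf. It is therefore a test node at which some $U$ satisfying (\ref{near}) parts
from $W$. By (P1), this test vanishes on $W$ and not on $U$.

\step{A variety of small weight misses some $v(W)$}
Let $Y\in\cW$ with $\wt Y\le s+D$. We claim that there is a $W\in\cW$ containing $Y$
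such that $Y$ does not reach $v(W)$.

Suppose the contrary. Enlarge $Y$ to a stratum $Y_0$ of $V_t$ with the same support.
Given a stratum $Y_j\supset Y$ of $V_t$ which belongs to $\cW$, apply Lemma
\ref{climb} in $V_t$ to $Y_j$ and to the test at $v(Y_j)$. By the previous step, we
obtain a stratum $Y_{j+1}$ of $V_t$ with
$$Y_{j+1}\to Y_j,\qquad0<\wt Y_{j+1}-\wt Y_j\le d/Q .$$
Continue until the weight exceeds $s+2D$. The result is a ladder in $V_t$ of height
more than $D$. By assumption, all its tests lie on the path of $Y$, and so does
$v_t$. This is excluded by (L2), and the claim is proved.

\step{Passage from $t$ to $t+1$}
Order the nodes of the tree in preorder, with the branch ``zero'' of each test
before its branch ``non-zero''. Choose $W^*\in\cW$ such that $v(W^*)$ is as late as
possible in this order, and put :
$$v_{t+1}=v(W^*),\qquad V_{t+1}=V(W^*).$$

No $Y\in\cW$ of weight at most $s+D$ reaches $v_{t+1}$. Indeed, take $W\supset Y$ as
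in the claim. The paths of $Y$ and $W$ part before $v(W)$, and by (P1) it is $Y$
which takes the branch ``zero''. Every node on the path of $Y$ thus comes strictly
before $v(W)$ in our order, and hence strictly before $v_{t+1}$.

Among the varieties between $Z_t$ and $V_{t+1}$ which reach $v_{t+1}$, choose one of
least weight. Enlarge it to a stratum $Z_{t+1}$ of $V_{t+1}$ with the same support.
By (P2), $Z_{t+1}$ still reaches $v_{t+1}$. Since $W^*$ was a candidate, we have
$Z_{t+1}\in\cW$, and so :
$$s+D<\wt Z_{t+1}\le s+2D .$$

Finally we extend the ladder. The variety $Z_t$ is a stratum of $Z_{t+1}$. Let
$Y\supset Z_t$ be any stratum of $Z_{t+1}$ other than $Z_{t+1}$ itself. Its weight
is smaller than that of $Z_{t+1}$, so it does not reach $v_{t+1}$. By (P1), some
test on the way to $v_{t+1}$ vanishes on $Y$ and not on $Z_{t+1}$. With this test,
Lemma \ref{climb} gives a stratum $Y'$ of $Z_{t+1}$, of larger weight, such that
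$Y'\to Y$. Starting from $Y=Z_t$, we climb to $Z_{t+1}$, and each new step is at
most $2D$. The old tests lie on the way to $v_t$, hence on the way to $v_{t+1}$.

This completes the induction. For $t=K$ we have a ladder of kind (L1), which is
impossible.
\end{proof}

\section{Application to \textsc{Toeplitz} Matrices and Symmetric Subresultants}

\subsection{A family of inputs}

Let $z_1,\ldots,z_d$ be distinct non-zero complex numbers. For $w\in\C^d$, put :
$$
A=\prod_{i=1}^d(X-z_i),\qquad
B_w=A\cdot\Bigl(1+\sum_{i=1}^d\frac{w_iz_i}{z_i-X}\Bigr),\qquad
t_k=\sum_{i=1}^dw_iz_i^k .
$$
Let $\cT(w)=(t_{i-j})_{1\le i,j\le d}$, and let $\delta_k(w)$ be its leading
principal minor of order $k$. The entries of $\cT(w)$ and the coefficients of $B_w$
are affine in $w$. The polynomials $A$ and $B_w$ are monic of degree $d$. Both have
valuation $0$ when $w$ lies in the open set $O_0=\{\sum_iw_i\ne-1\}$, which contains
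the origin.

\begin{proposition}\label{family}
With these notations :
\begin{enumerate}
\item $\rank\cT(w)=d-\deg\gcd(A,B_w)=\wt w$;
\item $\delta_k(w)=\sum_{|I|=k}c_I\prod_{i\in I}w_i$, where no $c_I$ is zero;
\item for $w\in O_0$, the symmetric subresultants of $A$ and $B_w$ satisfy
$S_k(0)=(-A(0))^k\delta_k(w)$ for $1\le k\le d$, and the last non-zero one has index
$\wt w$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\cT(w)=(z_l^{\,i})_{i,l}\cdot\mathrm{diag}(w)\cdot(z_l^{-j})_{l,j}$, and
the outer factors are invertible \textsc{Vandermonde} matrices. This gives the rank,
and the \textsc{Cauchy-Binet} formula gives (2). The degree of the gcd follows from
$B_w(z_i)=-w_iz_iA'(z_i)$.

The expansions of $B_w/A$ at zero and at infinity are $1+\sum_{k\ge0}t_{-k}X^k$ and
$1-\sum_{k\ge1}t_kX^{-k}$. So $\cT(w)$ is the \textsc{Toeplitz} matrix associated
with the pair $(A,B_w)$ in \cite[Prop.~11]{BSP}. That proposition states that
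$S_k(0)$ is its $k$-th leading minor multiplied by $(-A(0)\,\mathrm{lc}(A))^k$. By
(2), we then have $S_k\neq0$ for $k=\wt w$; for $w=0$, recall that $S_0=B_w$.
Finally, $X^{k-1}S_k$ lies in the ideal $(A,B_w)$ \cite[Lemma~1]{BSP}, and
$\deg S_k\le d-k$. For $k>\wt w$ this degree is less than that of the gcd, so
$S_k=0$.
\end{proof}

\subsection{The rank and the gcd}

\begin{theorem}\label{rank}
Let $d\ge2$. Consider a computation tree over $\C$, branching on tests for zero,
which performs one of the following tasks :
\begin{enumerate}
\item it distinguishes the complex \textsc{Toeplitz} matrices of order $d$ and rank
at most $d/3$ from those of rank at least $2d/3$;
\item among the pairs of monic polynomials of degree $d$ and valuation $0$ in
$\C[X]$, given by their coefficients, it distinguishes those whose gcd has degree at
least $2d/3$ from those whose gcd has degree at most $d/3$;
\item for all such pairs, it finds the index of the last non-zero symmetric
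subresultant.
\end{enumerate}
Then its cost is at least $\frac1{150}\,d\log_2\log^*d-2d$.
\end{theorem}

\begin{proof}
The constants of the tree generate a finitely generated subfield $F$ of $\C$. Choose
$z_1,\ldots,z_d$ algebraically independent over $F$. Let $\iota(w)$ be the list of
entries of $\cT(w)$ in the first case, and the list of coefficients of $A$ and $B_w$
in the other two. As $\iota$ is affine, placing its computation above the root gives
a tree with input $w$ and the same cost.

A variety through the origin meets $O_0$ in a dense subset, and its general point
has the weight of the variety. By Proposition \ref{family}, the new tree separates
the weights.

For a permutation $\sigma$, the map $z_i\mapsto z_{\sigma(i)}$ extends to an
automorphism $\tau$ of $\C$ which fixes $F$. The coordinates of $\iota$ are rational
expressions over $\mathbb Q$ in the pairs $(w_i,z_i)$, and they are symmetric in
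these pairs. Hence $\iota(\hat\sigma w)=\tau(\iota(w))$. Every test $h$ is obtained
from $\iota(w)$ and from elements of $F$ by field operations, so
$h\circ\hat\sigma=\tau\circ h$. The new tree is symmetric, and Theorem \ref{main}
applies.
\end{proof}

\textbf{Remark :} The bound also holds for computing the gcd itself, whose degree
is read off with free tests. Reversing the order of the columns gives it for the
rank of \textsc{Hankel} matrices.

\subsection{Vanishing of the constant terms}

When several minors are prescribed, there is no need for degenerate inputs, and the
tools of Section 3 give a stronger bound.

\begin{theorem}\label{minors}
Let $0=k_0<k_1<\cdots<k_q=d$. Consider a computation tree over $\C$, branching on
tests for zero, which decides one of the following questions :
\begin{enumerate}
\item whether the leading principal minors of orders $k_1,\ldots,k_q$ of a complex
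\textsc{Toeplitz} matrix of order $d$ are all non-zero;
\item whether $S_{k_1}(0)\cdots S_{k_q}(0)\ne0$, for two monic polynomials of degree
$d$ and valuation $0$ in $\C[X]$.
\end{enumerate}
Then its cost is at least
$$\frac18\log_2\frac{d!}{\prod_{j=1}^q(k_j-k_{j-1})!}-d .$$
\end{theorem}

\begin{proof}
Let $L$ be the cost, and compose the tree with $\iota$ as before. On $O_0$ it decides
whether $\Delta=\delta_{k_1}\cdots\delta_{k_q}$ is non-zero.

For $k<d$, the polynomial $\delta_k$ is irreducible. Indeed, it is multilinear and
homogeneous, so two proper factors would be homogeneous in disjoint sets of
variables. By Proposition \ref{family}(2), all the subsets of size $k$ would then
meet the first set in the same number of elements, which is impossible. As $\delta_d$
has $d$ factors, $\Delta$ has at most $2d$ irreducible factors.

Follow the path of $\C^d$, and write the tests answered ``non-zero'' in lowest terms.
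The other tests on this path vanish identically, and the leaf answers that
$\Delta\neq0$. Each irreducible factor of $\Delta$ vanishes at the origin, so its
zero set meets $O_0$. It must therefore divide the numerator of one of the non-zero
tests. Keep one such test for each factor, together with the tests of all the
divisors. We obtain $g_1,\ldots,g_N$, listed in their order on the path, with
$N\le L+2d$.

An irreducible factor of the denominator of $g_j$ divides the numerator of an earlier
divisor. So, for any irreducible polynomial, the first $g_j$ in which it appears has
it in the numerator. For sufficiently rapidly decreasing positive integers
$e_1,\ldots,e_N$, the function $h=\prod g_j^{e_j}$ is thus a polynomial which
vanishes wherever $\Delta$ does.

The cycle $C=\Phi_h(T^*_{\C^d})$ is a hyperplane section of $\Lambda_h(\C^d)$. By
Lemma \ref{count}(1), its coefficients are at most $16^{L+N}\le2^{8(L+d)}$. Let
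$\mu_I$ be the coefficient of $T^*_{\C^I}$ in $C$. We have
$\mu_{\{1,\ldots,d\}}\ge1$.

By (\ref{fixed}), $C=\Phi_{\delta_{k_j}}(C)$ for every $j$. If $|J|=k_j$, the
restriction of $\delta_{k_j}$ to $\C^J$ is $c_J\prod_{i\in J}w_i$. Lemma
\ref{arrow}(2) then shows that $T^*_{\C^I}$ occurs in
$\Phi_{\delta_{k_j}}(T^*_{\C^J})$ for every $I\subsetneq J$. Consequently :
$$\mu_I\ \ge\sum_{J\supset I,\ |J|=k_j}\mu_J\qquad\text{for }|I|=k_{j-1}.$$
It follows that $\mu_\emptyset\ge d!/\prod_j(k_j-k_{j-1})!$. Comparing this with
$\mu_\emptyset\le2^{8(L+d)}$ gives the result.
\end{proof}

For $k_j=j$ the bound is $\frac18\log_2d!-d$. Thus the order $d\log d$ obtained in
\cite[Th.~10 and \S5.2]{BSP} for the constant terms cannot be improved in non-scalar
cost, even if one only asks whether one of them vanishes.

\section{Conclusion}

For deterministic trees over $\C$ with tests for zero, the non-scalar cost of the
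constant terms of the symmetric subresultants is of order exactly $d\log d$. In the
same model, the rank of a \textsc{Toeplitz} matrix and the gcd of two polynomials
cannot be computed at linear cost.

We have not determined the exact cost of the gcd, which lies between
$d\log\log^*d$ and $d\log d$ up to constant factors. The loss comes from Proposition
\ref{large}. Each use of it replaces a relative codimension $1/n$ by the inverse of
an iterated logarithm of $n$, so it can serve only about $\log^*d$ times.

Our proof does not cover randomised trees. Nor does it cover algorithms which are
only required to work on real or Hermitian matrices, since a single real equation can
have a zero set of large codimension. It also says nothing about testing whether a
\textsc{Toeplitz} matrix is invertible, because one answer ``zero'' may settle that
question. We leave these cases open.

\begin{thebibliography}{99}

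\bibitem{BaS} W. Baur and V. Strassen, The complexity of partial derivatives,
\emph{Theoret. Comput. Sci.} 22 (1983), 317--330.

\bibitem{BD} M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan, Tight
lower bounds for algebraic communication and applications, arXiv:2609.17082 (2026).

\bibitem{BSP} C. Brunie and P. Saux Picart, Symmetric subresultants and
applications, arXiv:cs/0612119 (2006).

\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic
Complexity Theory}, Springer, 1997.

\bibitem{Fe} A. Ferman, The complete extended Euclidean scheme is not in piecewise
arithmetic $\mathrm{AC}^0$, arXiv:2608.01987 (2026).

\bibitem{Fu} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{Gi} V. Ginsburg, Characteristic varieties and vanishing cycles,
\emph{Invent. Math.} 84 (1986), 327--402.

\bibitem{Gr} D. Grigoriev, Complexity lower bounds for randomized computation trees
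over zero characteristic fields, \emph{Comput. Complexity} 8 (1999), 316--329.

\bibitem{HS} J. Heintz and M. Sieveking, Lower bounds for polynomials with algebraic
coefficients, \emph{Theoret. Comput. Sci.} 11 (1980), 321--330.

\bibitem{LR} T. Lickteig and M.-F. Roy, Semi-algebraic complexity of quotients and
sign determination of remainders, \emph{J. Complexity} 12 (1996), 545--571.

\bibitem{MRW} L. G. Maxim, J. I. Rodriguez and B. Wang, A Morse theoretic approach to
non-isolated singularities and applications to optimization, arXiv:2002.00406
(2020).

\bibitem{Sc} A. Sch\"onhage, Schnelle Berechnung von Kettenbruchentwicklungen,
\emph{Acta Inform.} 1 (1971), 139--144.

\bibitem{Sr} P. Schuster, \emph{Interpolation und Kettenbruchentwicklung. Die
Komplexit\"at einiger Berechnungsaufgaben}, Dissertation, Universit\"at Z\"urich,
1980.

\bibitem{St73} V. Strassen, Die Berechnungskomplexit\"at von elementarsymmetrischen
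Funktionen und von Interpolationskoeffizienten, \emph{Numer. Math.} 20 (1973),
238--251.

\bibitem{St83} V. Strassen, The computational complexity of continued fractions,
\emph{SIAM J. Comput.} 12 (1983), 1--27.

\end{thebibliography}

\end{document}
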